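# On the analytical solvability of the semidefinite Procrustes problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $X,B\in\mathbb R^{n,m}$, the symmetric and non-symmetric positive semidefinite Procrustes (PSDP and NSPSDP) problems minimize $\|AX-B\|_F$ subject to $A\succeq0$ and $A+A^T\succeq0$, respectively. The semi-analytical approaches to these problems leave a subproblem of order $r=\operatorname{rank}(X)$ to an iterative method. We determine exactly when the iteration can be avoided. Either problem can be solved for all $B$ by radicals and eigenvalue decompositions of order at most $2r$ if and only if $r\le2$ or the nonzero singular values of $X$ are all equal. For every other $X$, and almost every $B$ for which the symmetric part of the reduced solution has rank $0<s<r$, even the optimal value requires an eigenvalue problem of order larger than $\binom rs$. Our precise bound is attained when all singular values but one coincide, and it can grow superexponentially when they are distinct. The method also characterizes the entrywise weights for which the projection onto the semidefinite cone has a closed form. Finally, we show that solving either Procrustes problem to high accuracy is P-hard for every fixed rational condition number larger than one.

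## 1. Introduction

Let $X,B\in\mathbb R^{n,m}$ and $\mathcal S\subseteq\mathbb R^{n,n}$. The Procrustes problem for $\mathcal S$ is the least squares version of the mapping problem $AX=B$, $A\in\mathcal S$. For orthogonal matrices [20] and symmetric matrices [12], it is solved by one singular value decomposition (SVD). This paper concerns the following two cases.

**PSDP and NSPSDP problems:** Given $X,B\in\mathbb R^{n,m}$, solve

$$\inf_{A=A^T\succeq0}\|AX-B\|_F^2,\tag{P}$$

$$\inf_{A+A^T\succeq0}\|AX-B\|_F^2.\tag{NP}$$

Both arise when a stiffness or compliance matrix is estimated from measurements. Problem (P) goes back to Brock [4], see also [21], and (NP) is due to Krislock et al. [14]. Gillis and Sharma [8] noted the absence of a general exact procedure for (P). They reduced it to a strongly convex subproblem with diagonal $X$, which they solved by a fast gradient method. Baghel, Gillis and Sharma [1] extended this approach to (NP), naming an analytical solution as the first goal and an efficient algorithm as the second. Gillis and Sicilia [9] corrected the treatment of attainment in [1]. All three works leave the subproblem to an iteration. It is reported in [1] that (P) was solved analytically in [18]. Our results imply that no expression built from the usual matrix decompositions can be valid for all data.

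Galois theory has been used to exclude exact algorithms by Bajaj [2] and, with root finding of bounded degree allowed, by Bannister et al. [3] and Duff [7]. We adopt the latter model. Algebraic degrees of semidefinite programs and of weighted low-rank approximation are studied in [16, 17], and we use the variety of complementary pairs from [16]. A large degree does not settle our question, however. For $X=I$ there are $\binom rs$ critical points of rank $s$, and one eigenvalue decomposition gives all of them. Duff [7] makes this point for low-rank approximation and suggests that generic weights give a full symmetric group. The weights in (P) and (NP) are far from generic, and we treat every $X$.

### 1.1. Contributions and outline of the paper

In Section 2, we put (P) and (NP) into a common form and define analytical solvability. Section 3 contains the main result, a lower bound on the order of the eigenvalue problems needed by any exact method (Theorem 2). It gives the classification of the solvable cases (Corollary 1), extends to rational data (Corollary 2), and is sharp (Theorem 3). In Section 4, we treat complex data and the weighted projection problem of Higham [13]. In Section 5, we prove P-hardness for approximate solutions. Two computations are deferred to the appendix.

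**Notation.** We write $A_H=(A+A^T)/2$ and $\langle Y,Z\rangle=\operatorname{trace}(Y^TZ)$, and $\circ$ is the entrywise product. The space $\mathbb S^r$ of complex *symmetric* matrices has dimension $N=r(r+1)/2$. We set $E_{ij}=e_ie_j^T+e_je_i^T$. *Generic* means outside a proper algebraic subset. A *section* of a group is a quotient of a subgroup. The symmetric and alternating groups are $\mathrm{Sym}(D)$ and $\mathrm{Alt}(D)$, and $\mathrm{Gal}(\theta/K)$ is the Galois group of the minimal polynomial of $\theta$ over $K$.

## 2. Preliminary results

Let $X=U_1\Sigma V_1^T$ be a compact SVD, with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, and let $C=U_1^TBV_1$. We denote by $\nu$ the infimum of the problem under consideration.

**Theorem 1** ([8, Theorem 1], [1, Theorem 2], [9, Theorem 3.1]). *For both problems,*

$$\nu=\min_{A_{11}}\|A_{11}\Sigma-C\|_F^2+\|B\|_F^2-\|BV_1\|_F^2,\tag{1}$$

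*where $A_{11}$ ranges over the corresponding cone of order $r$. The minimum is attained at a unique matrix $\hat A$.*

The papers [8, 9] also recover a minimizer of the original problem explicitly from $\hat A$, whenever one exists. We set $s(B)=\operatorname{rank}(\hat A_H)$. The next lemma shows that both subproblems lead to the same system.

**Lemma 1.** *Let $W$ have entries $w_{ij}=(\sigma_i^2+\sigma_j^2)/(2\sigma_i\sigma_j)$, and define*

$$\begin{aligned}Q&=(\Sigma^{-1/2}C\Sigma^{1/2})_H,&Y&=\Sigma^{1/2}\hat A\Sigma^{1/2}&&\text{for (P)},\\ Q&=-(\Sigma^{1/2}C\Sigma^{-1/2})_H,&Y&=\Sigma^{-1/2}(\hat A\Sigma-C)\Sigma^{1/2}&&\text{for (NP)}.\end{aligned}$$

*Then $Y$ is the unique symmetric solution of*

$$Y\succeq0,\qquad Z:=W\circ Y-Q\succeq0,\qquad YZ=0.\tag{2}$$

*Let $\rho=\langle Y,W\circ Y\rangle$. For (P), $s(B)=\operatorname{rank}Y$ and the minimum in (1) is $\|C\|_F^2-\rho$. For (NP), $s(B)=\operatorname{rank}Z$ and the minimum is $\rho$.*

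*Proof.* The half gradient $\Lambda=(\hat A\Sigma-C)\Sigma$ lies in the dual cone and is orthogonal to $\hat A$. For (P), this gives $\Lambda_H\succeq0$. We have $Z=\Sigma^{-1/2}\Lambda_H\Sigma^{-1/2}$, and the minimum is $\|C\|_F^2-\|\hat A\Sigma\|_F^2=\|C\|_F^2-\rho$. For (NP), it gives $\Lambda=\Lambda^T\succeq0$. We have $Z=\Sigma^{1/2}\hat A_H\Sigma^{1/2}$, and the minimum is $\|\Lambda\Sigma^{-1}\|_F^2=\rho$. Uniqueness holds because (2) characterizes the minimizer of the strongly convex function $\frac12\langle Y,W\circ Y\rangle-\langle Q,Y\rangle$ over $Y\succeq0$. ∎

The linear map $B\mapsto Q$ is onto, and $(Y,Z)$ depends continuously on $Q$. A solution with ranks $(s,r-s)$ keeps these ranks under small perturbations, so each value of $s(B)$ occurs on a nonempty open cone. If $s(B)\in\{0,r\}$, then $Y=0$ or $Z=0$, and (2) is solved by linear equations.

For a field $K\subseteq\mathbb C$, let $\mathcal E_d(K)$ be the smallest subfield of $\mathbb C$ that contains $K$ and is closed under taking radicals and roots of polynomials of degree at most $d$. The factors in eigenvalue, singular value, Schur, QR and Cholesky decompositions of order at most $d$ can be chosen in this field. It therefore contains the output of any finite computation on real data in $K$ that uses these decompositions, arithmetic and branching.

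We say that the problem with matrix $X$ has an *analytical solution of order $d$* if $\nu\in\mathcal E_d(\mathbb Q(X,B))$ for all $B$. The following obstruction is standard; compare [3, 7].

**Lemma 2.** *If $\theta\in\mathcal E_d(K)$ and $D>\max(d,4)$, then $\mathrm{Alt}(D)$ is not a section of $\mathrm{Gal}(\theta/K)$.*

*Proof.* Since $\mathrm{Alt}(D)$ is simple, the class of finite groups without this section is closed under subgroups, quotients and extensions. It contains $\mathrm{Sym}(d)$ and all solvable groups. The union of the finite Galois extensions $L/K$ with group in this class is thus a field. Let $f\in L[t]$ have degree at most $d$, or have the form $t^k-a$. Adjoining the roots of all conjugates of $f$ to $L$ gives another such extension. Hence the union contains $\mathcal E_d(K)$. ∎

Now let $W$ be any symmetric matrix with positive entries and unit diagonal. We study (2) through the equation

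$$F(Y,Q):=YZ+ZY=0,\qquad Z=W\circ Y-Q,\qquad Y,Q\in\mathbb S^r.\tag{3}$$

A solution is *regular* if the Jacobian $J=\partial F/\partial Y$, given by

$$J(\Delta)=\Delta Z+Z\Delta+Y(W\circ\Delta)+(W\circ\Delta)Y,\tag{4}$$

is invertible on $\mathbb S^r$.

The pairs with $YZ=0$ and ranks $(s,r-s)$ form one orbit of $GL_r(\mathbb C)$ under $(Y,Z)\mapsto(gYg^T,g^{-T}Zg^{-1})$. Its closure $\mathcal V_s$ is irreducible, of dimension

$$s(r-s)+\binom{s+1}2+\binom{r-s+1}2=N.$$

It contains, as limits, the solutions of (2) with $\operatorname{rank}Y=s$ or $\operatorname{rank}Z=r-s$. Near a regular solution in $\mathcal V_s$, the set (3) is a manifold of dimension $N$ and so coincides with $\mathcal V_s$.

Let $\Omega\subset\mathcal V_s$ be a nonempty set of regular solutions for one $Q$. Consider the loops of $Q$ along which these solutions can be continued, remain regular, and return to the set $\Omega$. We denote by $\Gamma(\Omega)$ the resulting group of permutations of $\Omega$.

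**Lemma 3.** *Let $K\subseteq\mathbb C$ be an algebraically closed field containing the entries of $W$. Regard $\rho=\langle Y,W\circ Y\rangle$ and $Q$ as functions on $\mathcal V_s$. Then $\Gamma(\Omega)$ is a section of $\mathrm{Gal}(\rho/K(Q))$.*

*Proof.* Since $\mathcal V_s$ contains a regular solution, the map $Q:\mathcal V_s\to\mathbb S^r$ is a finite covering over a Zariski open set. Its monodromy group $G$ is the Galois group of the normal closure of $\mathbb C(\mathcal V_s)/\mathbb C(Q)$ [11, Section I]. This group does not change when $\mathbb C$ is replaced by $K$.

The complement of the open set has real codimension at least two. We can therefore move the base point, and finitely many loops representing $\Gamma(\Omega)$, slightly into this set. Regular solutions follow such perturbations, so $\Gamma(\Omega)$ is a section of $G$.

It remains to show that $\rho$ generates $K(\mathcal V_s)$ over $K(Q)$. Along the orbit, $dZ$ has the form $-M^TZ-ZM$, so $\langle Y,dZ\rangle=0$. Hence

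$$d\rho=2\langle Y,W\circ dY\rangle=2\langle Y,dQ\rangle.$$

The partial derivatives with respect to $Q$ preserve the algebraic extension $K(Q,\rho)$. This field thus contains the entries of $Y$, and those of $Z$. ∎

## 3. PSDP and NSPSDP problems: Existence of an analytical solution

We call $\{i,j\}$ an *edge* if $w_{ij}\ne1$, that is, if $\sigma_i\neq\sigma_j$. Let $\mu_h$ be the number of sets of $h$ disjoint edges, with $\mu_0=1$, and define

$$D(X,s)=\sum_{h=0}^{\min(s,r-s)}2^h\mu_h\binom{r-2h}{s-h}=D(X,r-s).\tag{5}$$

If the $\sigma_i$ are not all equal, the edges form a connected graph. Then $\mu_1\ge r-1$, and for $0<s<r$,

$$D(X,s)\ge\binom rs+2(r-1)\binom{r-2}{s-1}=\binom rs\Big(1+\frac{2s(r-s)}r\Big)\ge3r-2.\tag{6}$$

If the $\sigma_i$ are distinct and $r=2s$, the last term of (5) is $r!/s!$. For example, take $r=60$, the largest size tested in [1], and $s=30$. Then $D(X,s)>10^{18}$ as soon as two singular values differ, and $D(X,s)>10^{49}$ if they are all distinct.

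**Theorem 2.** *Consider (P) or (NP). Suppose that $r\ge3$ and that $\sigma_1,\dots,\sigma_r$ are not all equal. Let $K\subset\mathbb C$ be a countable algebraically closed field containing the entries of $X$. Let the entries of $B$ be algebraically independent over $K$, as is the case for almost every $B$.*

*If $0<s(B)<r$ and $D=D(X,s(B))$, then $\mathrm{Sym}(D)$ is a section of $\mathrm{Gal}(\nu/K(B))$, and*

$$\nu\notin\mathcal E_{D-1}(K(B)).$$

*In particular, neither $\hat A$ nor a minimizer of the original problem has all its entries in this field.*

For the proof, we write down $D$ solutions of (3) for diagonal $Q$. Along certain hyperplanes, many triples of them collide at the same time. Off-diagonal perturbations of $Q$ separate these collisions, and this lets us exchange two of the solutions while fixing the others.

### 3.1. Elementary solutions

Let $Q=\operatorname{diag}(q)$. An *elementary solution* is a direct sum, up to a permutation of the indices, of blocks of three kinds:

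- an *active* index $k$, with $Y_{kk}=q_k$ and $Z_{kk}=0$;
- an *inactive* index $k$, with $Y_{kk}=0$ and $Z_{kk}=-q_k$;
- a *pair block* on an edge $\{k,l\}$, where, with $w=w_{kl}$,

$$Y=\begin{bmatrix}a_k&\xi\\\xi&a_l\end{bmatrix},\quad Z=w\begin{bmatrix}-a_l&\xi\\\xi&-a_k\end{bmatrix},\quad a_k=\frac{wq_l-q_k}{w^2-1},\quad a_l=\frac{wq_k-q_l}{w^2-1},\quad\xi=\pm\sqrt{a_ka_l}.$$

Each block satisfies $Z=W\circ Y-Q$ and $YZ=0$. For generic $q$, the rank of $Y$ is the number of active indices plus the number of pair blocks. Thus the set $\Omega\subset\mathcal V_s$ of elementary solutions of rank $s$ has $D(X,s)$ elements.

For an edge $\{i,j\}$, define the *wall* $\mathcal H_{ij}=\{q:q_j=w_{ij}q_i\}$. On this wall, both pair blocks on $\{i,j\}$ collapse to the configuration with $i$ active and $j$ inactive. The next lemma, proved in Appendix A.1, shows that no other singularity occurs.

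**Lemma 4.** *For generic $q$, all elementary solutions are regular. At a generic $q^*\in\mathcal H_{ij}$, consider an elementary solution without a pair block on $\{i,j\}$. If $i$ is active and $j$ is inactive, then $J(E_{ij})=0$, and $J$ restricts to an automorphism of $\{\Delta:\Delta_{ij}=0\}$. Otherwise the solution is regular.*

### 3.2. Solutions near a wall

Fix an edge $\{i,j\}$ and a generic $q^*\in\mathcal H_{ij}$. Set $u=w_{ij}$ and $Q^*=\operatorname{diag}(q^*)$, and let $R$ be the set of indices other than $i,j$.

Each elementary solution $\omega$ of rank $s-1$ on $R$ determines a *triple* in $\Omega$. It is obtained by completing $\omega$ either with $i$ active and $j$ inactive, or with one of the two pair blocks on $\{i,j\}$. The triple collapses to a single solution $Y_\omega^*$ at $Q^*$. We write $\mathcal T_{ij}$ for the space of matrices $\operatorname{diag}(q)+\tau E_{ij}$.

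**Lemma 5.** *For $Q\in\mathbb S^r$ near $Q^*$, the solutions of (3) near $Y^*_\omega$ correspond to the roots of a cubic*

$$\eta^3+\alpha_\omega(Q)\eta+\beta_\omega(Q),$$

*and the regular solutions correspond to its simple roots. The coefficients $\alpha_\omega,\beta_\omega$ are holomorphic and vanish at $Q^*$. Their restrictions to $\mathcal T_{ij}$ have independent differentials at $Q^*$. On $\mathcal T_{ij}$, the three solutions are direct sums of $\omega$ with $2\times2$ matrices that do not depend on $\omega$.*

*Proof.* By Lemma 4 and the implicit function theorem, we can solve all equations except $F_{ij}=0$ for all unknowns except $\xi=Y_{ij}$. This leaves one equation $\varphi_\omega(\xi,Q)=0$, and $J$ is singular exactly when $\partial_\xi\varphi_\omega=0$.

On $\mathcal T_{ij}$, the system decouples into $R$ and $\{i,j\}$, which gives the last assertion. With $\zeta=u\xi-\tau$, the diagonal equations on $\{i,j\}$ are

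$$Y_{ii}(Y_{ii}-q_i)+\xi\zeta=0,\qquad Y_{jj}(Y_{jj}-q_j)+\xi\zeta=0.$$

Hence $Y_{ii}+Y_{jj}=q_i+\xi\zeta(q_j^{-1}-q_i^{-1})+O(\xi^2\zeta^2)$. Substitution into $F_{ij}=\zeta(Y_{ii}+Y_{jj})+\xi(Y_{ii}+Y_{jj}-q_i-q_j)$ gives

$$\varphi_\omega=q_i\zeta-q_j\xi+(\xi+\zeta)\Big[\xi\zeta\,(q_j^{-1}-q_i^{-1})+O(\xi^2\zeta^2)\Big].\tag{7}$$

At $Q^*$ the linear term vanishes. The coefficient of $\xi^3$ is $(1-u^2)/q_i^*\ne0$. By the Weierstrass preparation theorem, $\varphi_\omega$ is a unit times $\xi^3+c_2\xi^2+c_1\xi+c_0$, where the $c_k$ vanish at $Q^*$. Setting $\eta=\xi+c_2/3$ gives the stated cubic, with $d\alpha_\omega=dc_1$ and $d\beta_\omega=dc_0$ at $Q^*$.

By (7), $c_0$ is a unit times $\tau$ on $\mathcal T_{ij}$, and for $\tau=0$, $c_1$ is a unit times $uq_i-q_j$. The two differentials are therefore independent. ∎

It follows that the germ

$$\mathcal D_\omega=\{Q:4\alpha_\omega^3+27\beta_\omega^2=0\}$$

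is the product of a plane cusp and a smooth germ. In particular, it is an irreducible hypersurface. All these germs have the same intersection with $\mathcal T_{ij}$. The key fact, proved in Appendix A.2, is that they separate outside $\mathcal T_{ij}$.

**Lemma 6.** *If $\omega$ is diagonal and $\omega'\ne\omega$, then $\mathcal D_\omega\ne\mathcal D_{\omega'}$ for generic $q^*\in\mathcal H_{ij}$.*

### 3.3. Proof of Theorem 2

We show that $\Gamma=\Gamma(\Omega)$ contains every permutation of $\Omega$. The vectors $q$ at which the elementary solutions are distinct and regular form a connected set. Moving $q$ in this set identifies the groups $\Gamma$, and can only change the signs that label the pair blocks. We may thus work near any wall.

Write $x\sim y$ if $x=y$ or if the transposition $(x\ y)$ belongs to $\Gamma$. This is a $\Gamma$-invariant equivalence relation.

*Step 1: simultaneous permutations.* The local monodromy of $\eta^3+\alpha\eta+\beta$, with $\alpha,\beta$ independent, is $\mathrm{Sym}(3)$. By Lemma 5, small loops in $\mathcal T_{ij}$ therefore perform any prescribed permutation of the three configurations on $\{i,j\}$, in all triples at once. By Lemma 4, they fix the remaining elements of $\Omega$.

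*Step 2: one triple.* Let $\omega$ be diagonal. By Lemma 6 and irreducibility, $\mathcal D_\omega$ has points arbitrarily near $Q^*$ that lie on no other $\mathcal D_{\omega'}$ and satisfy $\alpha_\omega\ne0$. A small loop around $\mathcal D_\omega$ at such a point exchanges two members of the triple of $\omega$ and fixes the rest of $\Omega$. Conjugation by the elements of Step 1 shows that all three members are equivalent.

*Step 3: every triple.* We extend this conclusion to all walls and all $\omega$, by induction on the number of pair blocks of $\omega$. Suppose that $\omega$ has a pair block on $\{k,l\}$. Let $\omega_0$ be obtained by making $k$ active and $l$ inactive. By Step 1 at the wall $\mathcal H_{kl}$, an element of $\Gamma$ maps the triple of $\omega_0$ onto the triple of $\omega$. The induction hypothesis and the invariance of $\sim$ give the claim.

*Step 4: connectivity.* By Step 3, pair blocks can be removed one at a time, so every element of $\Omega$ is equivalent to a diagonal one. Passing through a pair block, by means of $\mathcal H_{ij}$ and $\mathcal H_{ji}$, exchanges an active and an inactive index along an edge. The graph of edges is connected, so all diagonal elements are equivalent. Hence $\Gamma=\mathrm{Sym}(D)$.

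Now let $B$ be as in the theorem. The solution of (2) lies in $\mathcal V_{s(B)}$ or $\mathcal V_{r-s(B)}$, and both give the same $D$. The map $B\mapsto Q$ is linear, surjective and defined over $K$. Thus the $N$ entries of $Q$ are algebraically independent, and $K(B)$ is purely transcendental over $K(Q)$.

It follows that $\mathrm{Gal}(\rho/K(B))$ is the group in Lemma 3. By Lemma 1, $\nu+\rho$ or $\nu-\rho$ belongs to $K(B)$. Since $D\ge7$, Lemma 2 completes the proof. ∎

### 3.4. Consequences and sharpness

We can now characterize the solvable cases.

**Corollary 1.** *Let $r\le d\le2r$. Each of (P) and (NP) has an analytical solution of order $d$ if and only if $r\le2$ or $\sigma_1=\dots=\sigma_r$.*

*Proof.* Necessity follows from Theorem 2 and (6), since $3r-2>2r$ for $r\geq3$.

For sufficiency, note that the SVD of $X$ can be chosen in $\mathcal E_r(\mathbb Q(X))$. If all $\sigma_i$ are equal, then $Y-Z=Q$, so $Y$ is the positive part of $Q$.

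Let $r=2$ and $w=w_{12}\ne1$. Unless $Y=0$ or $Z=0$, we have $Y=a\,vv^T$ and $Z=z\,\tilde v\tilde v^T$ with $\tilde v\perp v$. Either $v=(0,1)^T$, or we may take $v=(1,t)^T$. In the second case, eliminating $a$ and $z$ from $Q=W\circ Y-Z$ gives

$$Q_{12}t^4+(Q_{11}-wQ_{22})t^3+(wQ_{11}-Q_{22})t-Q_{12}=0.$$

This polynomial is nonzero because $Q\ne0$ and $w\neq1$. So $t$ is expressible by radicals, and $a=v^TQv/\langle vv^T,W\circ vv^T\rangle$. ∎

The obstruction does not depend on the use of transcendental data.

**Corollary 2.** *Let $X$ be rational and satisfy the assumptions of Theorem 2, and let $0<s<r$. Among the integer matrices $B$ with entries in $[-T,T]$ and $s(B)=s$, the proportion with $\nu\in\mathcal E_{D(X,s)-1}(\mathbb Q)$ tends to zero as $T\to\infty$.*

*Proof.* Let $K_0$ be a number field containing the entries of $U_1,V_1,\Sigma^{1/2}$. The minimal polynomial of $\rho$ on the relevant variety gives an irreducible polynomial $p\in K_0(B)[t]$. It vanishes at $t=\nu$ whenever $s(B)=s$ and its coefficients are defined. Its Galois group contains the group of Theorem 2.

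By Hilbert's irreducibility theorem in Cohen's form [5], specialization preserves irreducibility and the Galois group over $K_0$, outside a set of integer points of density zero. The set $\{s(B)=s\}$ contains an open cone and so has positive lower density. Now apply Lemma 2. ∎

The bound (6) cannot be improved for any $r$ and $s$.

**Theorem 3.** *Under the assumptions of Theorem 2, suppose that all but one of the $\sigma_i$ are equal. Then $\nu$ and the entries of $\hat A$ belong to $\mathcal E_D(K(B))$.*

*Proof.* Let the exceptional index be $1$, and put $w=w_{12}$ and $s=\operatorname{rank}Y$. The first inequality in (6) is an equality in this case. With $E=\operatorname{diag}(\sqrt w,1,\dots,1)$, set $Y'=EYE$, $Z'=E^{-1}ZE^{-1}$ and $Q'=E^{-1}QE^{-1}$. Then

$$Y'-Z'=Q'+y\,e_1e_1^T,\qquad y=\theta Y'_{11},\qquad\theta=1-w^{-2}\in(0,1).$$

Once $y$ is known, $Y'$ is the positive part of $Q'+ye_1e_1^T$.

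Treat $y$ as a variable. Let $\chi(\lambda)=\prod_a(\lambda-\lambda_a)$ be the characteristic polynomial of $Q'+ye_1e_1^T$, and let $\psi$ be that of its trailing block of order $r-1$. Since $Q'$ is generic, the roots of $\psi$ are simple and strictly interlace the $\lambda_a$ for every real $y$. For $|S|=s$, define

$$g_S=\sum_{a\in S}\frac{\lambda_a\psi(\lambda_a)}{\chi'(\lambda_a)},\qquad R_S=\prod_{a\in S,\ b\notin S}(\lambda_a-\lambda_b),\qquad p(y)=\prod_{|S|=s}R_S\,(y-\theta g_S).$$

The ratio $\psi(\lambda_a)/\chi'(\lambda_a)$ is the squared first entry of a unit eigenvector. Hence $Y'_{11}=g_S$ for some $S$, and the desired $y$ is a zero of $p$.

The sum $g_S$ is a divided difference at the nodes $\lambda_a$, $a\in S$, so $R_Sg_S$ is polynomial in the eigenvalues. By symmetry, $p$ is a polynomial in $y$ over $K(B)$.

As $y\to+\infty$, one eigenvalue is asymptotic to $y$, with eigenvector tending to $e_1$. The others tend to the roots of $\psi$. Thus $y-\theta g_S$ is asymptotic to $y$ or $(1-\theta)y$. Each difference of two eigenvalues occurs $2\binom{r-2}{s-1}$ times in $\prod_SR_S$. Therefore

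$$\deg p=\binom rs+2(r-1)\binom{r-2}{s-1}=D.\qquad∎$$

## 4. On the complex and the weighted problems

**Remark 1.** Corollary 1 also holds for complex data, and in particular for the non-Hermitian problem of [1]. Formula (1) and Lemma 1 carry over with conjugate transposes. If $C$ is real, then $\hat A$ is real by uniqueness, so Theorem 2 gives necessity. If $r=2$, a diagonal unitary similarity makes $Q$ real and preserves (2). The case of equal singular values is unchanged.

For a symmetric $H\in\mathbb R^{r,r}$ with positive entries and a real symmetric $C$, consider

$$\min_{A\succeq0}\|H\circ(A-C)\|_F^2.\tag{8}$$

Higham's formula [13] solves (8) when $H$ has rank one. The lack of a formula for other weights is a known obstacle in the weighted nearest correlation matrix problem [13, 19]. For $r\ge4$, no other positive weight admits one.

**Theorem 4.** *Let $\operatorname{rank}(H)>1$, and let $K\subset\mathbb C$ be a countable algebraically closed field containing the entries of $H$. Suppose that the $N$ entries of $C$ are algebraically independent over $K$, and that the solution of (8) has rank $s$ with $D=\binom rs\ge5$. Then the optimal value does not belong to $\mathcal E_{D-1}(K(C))$.*

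*Consequently, for $r\ge4$, problem (8) has an analytical solution of order $r$ if and only if $\operatorname{rank}(H)=1$.*

*Proof.* Put $E=\operatorname{diag}(\sqrt{h_{ii}})$, $Y=EAE$, $w_{ij}=h_{ij}^2/(h_{ii}h_{jj})$ and $Q=W\circ(ECE)$. The optimality conditions become (2), and the optimal value is $\langle ECE,Q\rangle-\rho$. Since $\operatorname{rank}(H)>1$, there is at least one edge.

Let $\Omega_0$ be the set of diagonal elementary solutions of rank $s$, identified with the $s$-subsets of the indices. As in Section 3.3, it suffices to prove that $\Gamma(\Omega_0)$ is the full symmetric group.

For an edge $\{i,j\}$, consider $\Omega_0$ together with the solutions whose only pair block is on $\{i,j\}$. At the walls $\mathcal H_{ij}$ and $\mathcal H_{ji}$, all of them are diagonal. For diagonal solutions, Lemma 4 follows from (A.1) for arbitrary positive weights, and the proofs of Lemmas 5 and 6 need nothing else about $W$. Steps 1 and 2 at these two walls show that $\Gamma(\Omega_0)$ contains each transposition of $T\cup\{i\}$ and $T\cup\{j\}$, where $i,j\notin T$. Their product is the permutation induced by $(i\ j)$.

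If $w_{ij}=1$, the elements of $\Omega_0$ extend over $\mathcal T_{ij}$. Their $\{i,j\}$ block is a sum of spectral components of the same block of $Q$. They are regular outside a proper algebraic subset of $\mathcal T_{ij}$. A loop that avoids this subset and exchanges the two eigenvalues again induces $(i\ j)$.

Thus $\Gamma(\Omega_0)$ contains the action of $\mathrm{Sym}(r)$, and a transposition of two subsets that differ in one element. By conjugation it contains all such transpositions, and these generate the full symmetric group. For the last assertion, take $s=2$. ∎

## 5. Limits on algorithms for the PSDP and NSPSDP problems

For a fixed condition number, the methods of [1, 8] obtain $b$ correct bits in $O(b)$ successive iterations. Theorem 2 leaves open whether a much shorter numerical procedure exists.

For $X=I$ it does. The positive part of $Q$ is $(Q+|Q|)/2$, and Newman's rational approximation of $|x|$ [15] gives $b$ bits with degree $O(b^2)$. Matrix products, determinants and inverses are in NC [6], that is, they take polylogarithmic time on polynomially many processors. So the problem with $X=I$ is in NC. Unless $\mathrm P=\mathrm{NC}$, this fails arbitrarily close to the identity.

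**Theorem 5.** *Fix a rational $\kappa>1$, and consider (P) or (NP) with $X=\operatorname{diag}(I_k,\kappa I_k)$. Given a rational $B\in\mathbb R^{2k,2k}$ with $\|B\|_F\le1$, and an integer $b$ in unary, computing the minimizer within $2^{-b}$ is P-hard under NC reductions.*

Hence, unless $\mathrm P=\mathrm{NC}$, no method reaches this accuracy in $(\log kb)^{O(1)}$ stages of matrix arithmetic and semidefinite projections at polynomial working precision. The proof uses a penalty that confines the solution to a face of the cone.

**Lemma 7.** *Let $f(Y)=\frac12\langle Y,L(Y)\rangle-\langle Q,Y\rangle$, where $L$ is self-adjoint with eigenvalues in $[1/M,M]$ and $\|Q\|_F\le M$. Let $\Pi$ be an orthogonal projector and $t\ge1$. Let $Y_t$ minimize $f(Y)+t\langle I-\Pi,Y\rangle$ over $Y\succeq0$, and let $Y_\infty$ minimize $f$ over $Y=\Pi Y\Pi\succeq0$. Then*

$$\|Y_t-Y_\infty\|_F\le6M^4t^{-1/4}.$$

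*Proof.* Comparison with $Y=0$ gives $\|Y_t\|_F\le2M^2$ and $\langle I-\Pi,Y_t\rangle\le M^3/(2t)$. For $Y'=\Pi Y_t\Pi$, it follows that

$$\|Y_t-Y'\|_F\le2\|Y_t(I-\Pi)\|_F\le\varepsilon:=2M^{5/2}t^{-1/2}.$$

On the ball of radius $2M^2$, $f$ has Lipschitz constant at most $3M^3$. Since $f(Y_t)\le f(Y_\infty)$, strong convexity gives $\|Y'-Y_\infty\|_F^2\le6M^4\varepsilon$. The claim follows from the triangle inequality. ∎

*Proof of Theorem 5.* For $P\succ0$, let $L_P(Y)=PY+YP$. We use the Lyapunov complementarity problem of [10],

$$Y\succeq0,\qquad Z=L_P(Y)-Q\succeq0,\qquad YZ=0.\tag{9}$$

Its solution $Y$ minimizes $\frac12\langle Y,L_P(Y)\rangle-\langle Q,Y\rangle$ over the semidefinite cone. Over the same cone, $Z$ minimizes

$$\tfrac12\langle Z,L_P^{-1}(Z)\rangle+\langle L_P^{-1}(Q),Z\rangle.\tag{10}$$

For diagonal $X\succ0$, problem (P) with $B=\frac12QX^{-1}$ gives (9) with $P=X^2$ and $Y=A$. Problem (NP) with $B=-\frac12QX$ gives (9) with $P=X^{-2}$ and $Y=(AX-B)X$. The norm of $B$ can be adjusted by homogeneity. It thus suffices to treat (9) with $P=\operatorname{diag}(pI,p'I)$, for fixed positive rationals $p\ne p'$.

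Take a graph with vertices $1,\dots,\ell$ and edges $e=1,\dots,h$. Its lexicographically first maximal independent set $\mathcal I$ contains a vertex exactly when it contains no smaller neighbour of that vertex. Deciding whether $\ell\in\mathcal I$ is P-complete [6].

*Step 1: constants.* For $a=1,\dots,h+1$, set

$$c_a=\frac{a^2-1}{a^2+1},\qquad s_a=\frac{2a}{a^2+1},\qquad p_a=c_a^2p+s_a^2p'.$$

The $p_a$ are distinct, so the Cauchy matrix $\mathcal K=[1/(p_a+p_{a'})]$ is positive definite. Gram–Schmidt gives nonzero rational $\mathcal K$-orthogonal vectors $t_0,\dots,t_h$, with $t_0=(1,\dots,1)^T$ and $\|t_e\|_\infty=1/(2\ell)$ for $e\ge1$. Put

$$\gamma=t_0^T\mathcal Kt_0,\qquad\delta_e=\frac{t_e^T\mathcal Kt_e}{\gamma}\in\Big(0,\frac1{4\ell^2}\Big],\qquad\delta=\min_e\delta_e,\qquad g_i=(\delta/2)^i.$$

*Step 2: a problem that computes $\mathcal I$.* For $e=\{i,j\}$, let $N_e=E_{ij}\in\mathbb R^{\ell,\ell}$. Consider the strongly convex problem

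$$\min_{S\succeq0}\ \tfrac12\|S\|_F^2+\tfrac12\sum_e\delta_e\operatorname{trace}(N_eSN_eS)-\langle\operatorname{diag}(g),S\rangle.\tag{11}$$

The gradient at a diagonal matrix is diagonal. The best diagonal matrix $\operatorname{diag}(z)$ is therefore optimal, and it satisfies

$$z_i=\max\Big(0,\ g_i-\sum_{e=\{i,j\}}\delta_ez_j\Big)\le g_i.$$

We claim that $z_i\ge g_i/2$ for $i\in\mathcal I$, and $z_i=0$ otherwise. Argue by induction on $i$. If $i$ has a smaller neighbour $j\in\mathcal I$, then $\delta z_j\ge\delta g_j/2\ge g_i$, so $z_i=0$. If not, only larger neighbours contribute to the sum, and their total is at most $g_i/(4\ell)$.

*Step 3: embedding (11) in (10).* Let $M_a=I+\sum_e(t_e)_aN_e$, so that $\|M_a-I\|_2\le1/2$. Let $R$ be the block column with blocks $M_a^{1/2}$, and let $P'=\bigoplus_ap_aI_\ell$. For $Z=RSR^T$, the orthogonality of the $t_e$ gives

$$\langle Z,L_{P'}^{-1}(Z)\rangle=\sum_{a,a'}\mathcal K_{aa'}\operatorname{trace}(M_aSM_{a'}S)=\gamma\Big(\|S\|_F^2+\sum_e\delta_e\operatorname{trace}(N_eSN_eS)\Big).$$

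With $R^\dagger=(R^TR)^{-1}R^T$, define

$$Q'=L_{P'}\big(-\gamma(R^\dagger)^T\operatorname{diag}(g)R^\dagger+\tau_1(I-RR^\dagger)\big).$$

On the face $Z=RSR^T$, the objective (10) for $(P',Q')$ is $\gamma$ times that of (11). Let $(Y',Z')$ solve (9) for $(P',Q')$. By Lemma 7, $Z'$ tends to $R\operatorname{diag}(z)R^T$ as $\tau_1\to\infty$.

*Step 4: passing from $P'$ to $P$.* Let $k=\ell(h+1)$, and define

$$E=\begin{bmatrix}\bigoplus_ac_aI_\ell\\ \bigoplus_as_aI_\ell\end{bmatrix},\qquad Q=EQ'E^T-\tau_2(I-EE^T).$$

Then $E^TE=I$ and $E^TPE=P'$. By Lemma 7, the solution $Y$ of (9) for $(P,Q)$ tends to $EY'E^T$ as $\tau_2\to\infty$.

The constants of Step 1 have polynomial bit length. By Lemma 7, we may choose first $\tau_1$ and then $\tau_2$ of the form $2^{\operatorname{poly}(\ell)}$ so that

$$\big\|R^\dagger\big(L_{P'}(E^TYE)-Q'\big)(R^\dagger)^T-\operatorname{diag}(z)\big\|_F\le g_\ell/8.$$

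Thus polynomially many bits of $Y$ decide whether $\ell\in\mathcal I$. Since $Y$ is Lipschitz in $Q$, we may round $Q$ to polynomially many bits.

The whole construction is in NC. Gram–Schmidt is expressed by determinants, and the matrices $M_a^{1/2}$ are approximated by the binomial series. ∎

## 6. Conclusion

We have determined the matrices $X$ for which the PSDP and NSPSDP problems can be solved analytically: those of rank at most two, and those whose nonzero singular values are equal. In all other cases, the iterative step in the semi-analytical approaches of [1, 8, 9] cannot be replaced by decompositions of the size of the data. Unless $\mathrm P=\mathrm{NC}$, it also cannot in general be shortened to polylogarithmically many stages, even for well-conditioned $X$. The bound $D(X,s)$ is exact when all singular values but one coincide. The exact order needed for other spectra remains open.

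## Appendix A. Computations at the walls

### A.1. Proof of Lemma 4

At a diagonal elementary solution, (4) multiplies the entry $(k,l)$ by

$$\begin{cases}w_{kl}(q_k+q_l)&\text{if }k,l\text{ are active},\\-(q_k+q_l)&\text{if }k,l\text{ are inactive},\\w_{kl}q_k-q_l&\text{if }k\text{ is active and }l\text{ is inactive}.\end{cases}\tag{A.1}$$

We call the factors of the third kind *mixed*. For positive $q$, they are the only ones that can vanish.

At any elementary solution, $J$ preserves the symmetric matrices supported on $(\mathcal B\times\mathcal C)\cup(\mathcal C\times\mathcal B)$, for any two blocks $\mathcal B,\mathcal C$. Let $d_{\mathcal{BC}}$ be the determinant of this restriction. Conjugation by diagonal sign matrices shows that it is even in the entry $\xi$ of each pair block. It is therefore a polynomial in the coordinates of $q$ indexed by $\mathcal B\cup\mathcal C$.

*Case 1: $\mathcal B=\mathcal C$.* For a single index $k$, the determinant is $\pm2q_k$. For a pair block on $\{k,l\}$, the Jacobian of $(F_{kk}/2,F_{ll}/2,F_{kl})$ has determinant

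$$\det\begin{bmatrix}2a_k-q_k&0&2w\xi\\0&2a_l-q_l&2w\xi\\(w+1)\xi&(w+1)\xi&0\end{bmatrix}=2w(w-1)a_ka_l(q_k+q_l).$$

This polynomial is nonzero. It is also nonzero on $\mathcal H_{ij}$ if $\{k,l\}\ne\{i,j\}$.

*Case 2: $\mathcal B\ne\mathcal C$, with no restriction on their coordinates.* Choose positive coordinates at which each pair block collapses, and scale those in $\mathcal B$ by a large factor. No factor (A.1) between the two blocks vanishes, so $d_{\mathcal{BC}}\not\equiv0$. This proves the first assertion of the lemma. It also covers the wall $\mathcal H_{ij}$ when $\{i,j\}\not\subseteq\mathcal B\cup\mathcal C$.

*Case 3: $i\in\mathcal B$ and $j\in\mathcal C\neq\mathcal B$, on $\mathcal H_{ij}$.* We have $w_{ab}=\cosh(\log\sigma_a-\log\sigma_b)\geq1$. The addition formula for $\cosh$ gives

$$w_{ac}\ne w_{ab}w_{bc}\qquad\text{whenever }w_{ab}\ne1\text{ and }w_{bc}\ne1.\tag{A.2}$$

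Set $q_i=1$ and $q_j=u=w_{ij}$. If $\mathcal B=\{i,k\}$, take $q_k=1/w_{ik}$, so that $k$ becomes active and $i$ inactive. If $\mathcal C=\{j,l\}$, take $q_l=uw_{jl}$, so that $j$ becomes active and $l$ inactive.

The zero factor $uq_i-q_j$ occurs only if $\mathcal B=\{i\}$ is active and $\mathcal C=\{j\}$ is inactive. This is the exception in the lemma. The other possible mixed factors are

$$u^2-1,\qquad\frac{w_{kj}}{w_{ik}}-u,\qquad w_{il}-uw_{jl},\qquad\frac{w_{kl}}{w_{ik}}-uw_{jl}.$$

The first is nonzero, and so are the second and third by (A.2).

Suppose that the fourth vanishes. Then $w_{jk}\ne1$, since otherwise $w_{kl}=w_{jl}$ and this factor is negative. In this situation take $q_k=w_{ik}$ instead, so that $i$ is active and $k$ inactive. The mixed factors become $w_{il}-uw_{jl}$ and $uw_{jk}-w_{ik}$, and both are nonzero by (A.2).

Thus, apart from the stated exception, $d_{\mathcal{BC}}$ does not vanish identically on the wall. ∎

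### A.2. Proof of Lemma 6

Choose $k\in R$ that either lies in a pair block of $\omega'$, or is active in one of $\omega,\omega'$ and inactive in the other. Put $v=w_{ik}$ and $w=w_{jk}$.

*A symmetry.* Let $\widetilde W=[1/w_{ab}]$. The substitution

$$(Y,Z,W,Q)\mapsto(Z,Y,\widetilde W,-\widetilde W\circ Q)$$

preserves (3) and regularity. It exchanges active and inactive indices, preserves pair blocks, and exchanges the roles of $i$ and $j$. If $v=1$ and $w=u$, the new value of $v$ is $1/u\ne1$. The computation below is valid for all positive weights, so we may assume that

$$v\ne1\quad\text{or}\quad w\ne u.\tag{A.3}$$

*Restriction to a slice.* We compute the intersection of $\mathcal D_\omega$ with the matrices $Q=\operatorname{diag}(q)+\tau E_{ik}$, for an arbitrary elementary $\omega=(Y_R,Z_R)$. These matrices are fixed by the sign change of coordinate $j$. Hence $\varphi_\omega$ is odd in $\xi$, and its Weierstrass polynomial is $\xi^3+c_1\xi$. It follows that $Q\in\mathcal D_\omega$ exactly when the solution with $\xi=0$ is singular.

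By the same sign symmetry, this solution is the direct sum of the inactive index $j$ and a solution $(\bar Y,\bar Z)$ on $\{i\}\cup R$. The latter is regular by Lemma 4, and it does not depend on $q_j$. As the continuation of a regular elementary solution, it satisfies $\bar Z\bar Y=0$.

Let $W_i=\operatorname{diag}(w_{il})_{l\in R}$ and $W_j=\operatorname{diag}(w_{jl})_{l\in R}$. By (4), $J$ acts on the off-diagonal part of column $j$ as $M-q_jI$, where

$$M=\bar Y\operatorname{diag}(u,W_j)+\bar Z.$$

Write $a=q_i$. At $\tau=0$, we have $M=(ua)\oplus(Y_RW_j+Z_R)$, and $ua$ is a simple eigenvalue by Lemma 4. Thus the slice meets $\mathcal D_\omega$ in the graph $q_j=\lambda_\omega$, where $\lambda_\omega$ is the eigenvalue of $M$ near $ua$.

*Second-order expansion.* By the sign change of coordinate $i$, the $(R,i)$ columns of $\bar Y$ and $\bar Z$ are odd in $\tau$, and their diagonal blocks are even. Write these columns as $\tau x+O(\tau^3)$ and $\tau y+O(\tau^3)$, where $y=W_ix-e_k$. The $i$th column of $\bar Z\bar Y=0$ gives

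$$x=a(aW_i+Z_R)^{-1}e_k,\qquad y=-\frac1aZ_Rx,\qquad\bar Z_{ii}=\bar Y_{ii}-a=-\frac{\tau^2}a\,x^Ty+O(\tau^4).$$

The inverse exists for generic $q^*$, because $Z_R$ does not depend on $a$. A Schur complement now yields $\lambda_\omega=ua+c_\omega\tau^2+O(\tau^4)$, with

$$c_\omega=-\frac{u+1}a\,x^Ty+(W_jx+y)^T(uaI-Y_RW_j-Z_R)^{-1}(ux+y).\tag{A.4}$$

Only the block of $\omega$ that contains $k$ contributes to (A.4). If $k$ is active, then $x_k=1/v$ and $y_k=0$. If $k$ is inactive, then $x_k=a/(va-q_k)$ and $y_k=q_k/(va-q_k)$. The respective values of (A.4) are

$$c_+=\frac{uw}{v^2(ua-wq_k)},\qquad c_-=\frac{wa-uq_k}{(va-q_k)^2}.$$

The identity $c_+\equiv c_-$ would mean

$$uw(va-q_k)^2\equiv v^2(ua-wq_k)(wa-uq_k).$$

The coefficient of $q_k^2$ forces $v=1$, and the coefficient of $aq_k$ then forces $w=u$. This contradicts (A.3), so $c_+\not\equiv c_-$.

Finally, suppose that $k$ lies in a pair block $\{k,l\}$ of $\omega'$. Then (A.4) is a rational function of $(a,q_k,q_l)$, defined for all large $a$ at any fixed $(q_k,q_l)$. It restricts to $c_+$ on $\mathcal H_{kl}$ and to $c_-$ on $\mathcal H_{lk}$. It therefore depends on $q_l$, and equals neither $c_+$ nor $c_-$.

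For the diagonal $\omega$ of the lemma, $c_\omega$ is $c_+$ or $c_-$. In every case $c_\omega(q^*)\ne c_{\omega'}(q^*)$ for generic $q^*\in\mathcal H_{ij}$, so the two germs differ. ∎
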